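\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\textsc{Theorem}}
\newtheorem{lemma}{\textsc{Lemma}}
\newtheorem{proposition}{\textsc{Proposition}}
\newtheorem{corollary}{\textsc{Corollary}}
\newtheorem{definition}{\textsc{Definition}}
\theoremstyle{remark}
\newtheorem{remark}{{\upshape\textsc{Remark}}}
\newtheorem{assumption}{{\upshape\textsc{Assumption}}}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\ee}{\mathbf e}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{\bf A Sharp Integrability Threshold for Posterior Consistency of the Bayesian Soft-Tree Poisson Process Model}
\author{Claude}
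\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The intensity of a spatial point pattern may jump, vanish, or be unbounded. The Bayesian soft Poisson process tree model is known to be consistent at continuous, strictly positive intensities, provided that its tree prior is replaced by one with geometrically decaying splitting probabilities. This paper proves exponentially fast strong consistency under the unmodified prior at every intensity satisfying $\int\lambda_0\log^+\lambda_0<\infty$. No condition is placed on the finite reference measure, the cut distribution, or the prior on the gating slopes. The integrability condition is shown to be optimal. In dimension $d\ge2$, with Lebesgue measure, uniform cuts and Gamma slopes, the posterior is consistent at all intensities with $\int\lambda_0\Phi(\lambda_0)<\infty$ if and only if $\liminf_{t\to\infty}\Phi(t)/\log t>0$. In the same setting it is inconsistent at a topologically generic integrable intensity. Adaptive contraction rates are also obtained for anisotropic classes that allow jumps, zeros and poles.
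\end{abstract}

\section{Introduction}

Inference for an inhomogeneous Poisson process amounts to learning its intensity function. Bayesian procedures with good frequentist behavior have been built from splines (Belitser et al., 2015) and Gaussian processes (Kirichenko and van Zanten, 2015), with guarantees for smooth intensities that stay away from zero and infinity. Point patterns often behave differently. Events may be impossible in part of the domain, and they may accumulate along thin structures such as faults or roads.

Tree priors are attractive for such data because they learn where the intensity changes. In regression, posterior contraction is known for hard trees (Ro\v{c}kov\'a and van der Pas, 2020; Jeong and Ro\v{c}kov\'a, 2023) and for ensembles of soft trees (Linero and Yang, 2018). The Bayesian CART prior of Chipman et al.\ (1998) splits a node with a probability that decays polynomially in its depth. Ro\v{c}kov\'a and Saha (2019) observed that this rule does not supply the tail bound on the tree size needed in their sieve argument, and they proposed geometric decay instead. The recent theory of Ji and Peng (2026) for Poisson count regression with H\"older continuous means adopts this change.

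The closest earlier work is Ma (2026), who introduced the soft Poisson process tree (S-PPT) model. Its intensity is a single tree with logistic gates and Gamma leaf values. Theorem~1 of that paper establishes strong Hellinger consistency when the truth is continuous and bounded away from zero. It also requires geometric splitting probabilities, a cut distribution with $1/2$ in its support, and a slope prior with full support. The polynomial rule used in the model is therefore not covered, and neither is the discontinuous intensity in that paper's ten-dimensional experiment.

This paper determines how far the consistency of S-PPT extends. Finite entropy is a familiar sufficient condition for suitable P\'olya tree priors (Barron et al., 1999; Walker, 2004), where it enters through the Kullback--Leibler condition of Schwartz (1965). Failure of that condition does not by itself imply inconsistency. Classical examples of inconsistency (Freedman, 1965; Diaconis and Freedman, 1986; Barron et al., 1999) rely on a suitable choice of the prior. Here the prior is given in advance, and only the truth may be chosen.

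\textbf{Contributions:} First, this paper proves that the S-PPT posterior is consistent at every intensity of finite entropy, under either splitting rule and for arbitrary cut and slope distributions. The main tool is a covering bound for soft trees whose exponent is linear in a complexity that the unmodified prior penalizes. Second, it proves that finite entropy cannot be replaced by any weaker integrability condition when $d\ge2$, and that inconsistency is generic among integrable intensities. Third, it derives adaptive contraction rates from the same covering bound, without continuity, positivity or boundedness.

\section{Statistical Method}

We recall the S-PPT model of Ma (2026) on $D=[0,1]^d$. A tree $T$, which includes its axes and cuts, has leaves $\cL$ and internal nodes $\cI$. The parameter is $\theta=(T,(\lambda_v)_{v\in\cL},\gamma)$, and the intensity is
\[
\lambda(\x)=\lambda_\theta(\x)=\sum_{v\in\cL}\lambda_v\phi_v(\x),\qquad
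\lambda_v\mid T\overset{iid}{\sim}\mathrm{Ga}(\kappa,\kappa/\xi),
\]
with fixed $\kappa,\xi>0$. The slope vector $\gamma\in(0,\infty)^d$ is independent of the tree and the leaf values.

\paragraph{Bayesian CART prior} A node $u$ has depth $h_u$ and a closed box $D_u=\prod_jD_{uj}$. The root has depth $0$ and box $D$. A node of depth $h$ is split with probability $\rho_h$. Its axis $j_u$ equals $j$ with probability $\zeta_j>0$. Its cut $c_u$ divides the side $D_{uj_u}$ at a fraction drawn from a fixed distribution $F_U$ on $(0,1)$. All these draws are independent.

\paragraph{Soft gating} Let $g_u(t)=\{1+e^{-\gamma_{j_u}(t-c_u)}\}^{-1}$. Write $u\prec v$ if $u$ is a proper ancestor of $v$, and let $\delta_{uv}\in\{0,1\}$ indicate a right turn at $u$ on the way to $v$. Then
\[
\phi_v(\x)=\prod_{j=1}^d\phi_{vj}(x_j),\qquad
\phi_{vj}(t)=\prod_{u\prec v,\ j_u=j}g_u(t)^{\delta_{uv}}\{1-g_u(t)\}^{1-\delta_{uv}},
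\]
and $\sum_{v\in\cL}\phi_v=1$. A routing factor differs from its hard version by at most $e^{-\gamma_{j_u}|t-c_u|}$, and every endpoint of $D_{vj}$ inside $(0,1)$ is the cut of an ancestor. Hence
\begin{align}
\phi_{vj}(t)&\le e^{-\gamma_j\dist(t,D_{vj})}&&(t\in[0,1]),\label{eq:out}\\
\phi_{vj}(t)&\ge1-\sum_{u\prec v,\ j_u=j}e^{-\gamma_j|t-c_u|}&&(t\in D_{vj}).\label{eq:in}
\end{align}

\section{Posterior Consistency}

\subsection{Notation and Preliminaries}

Let $\mu$ be a Borel measure on $D$ with $V=\mu(D)\in(0,\infty)$. Atoms are allowed. Let $\Theta$ be the set of nonnegative elements of $L^1(\mu)$, with the metric $\|\cdot\|_1$. The prior on $\theta$ is $\pi$, and $\Pi$ is the induced prior on $\Theta$. The Poisson process law $\PP_\lambda$ with mean measure $\lambda\mu$ has density
\[
p_\lambda(X)=\exp\Big(V-\int\lambda\dd\mu\Big)\prod_{\x\in X}\lambda(\x)
\]
with respect to $\PP_1$, where points are counted with multiplicity.

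The data $X^{(k)}=(X_1,\dots,X_k)$ are independent draws from $\PP_0=\PP_{\lambda_0}$. We write $\PP_\lambda^{(k)}$ and $\E_\lambda^{(k)}$ for the $k$-fold law and its expectation, and $N_k(E)$ for the total number of observed points in $E$. The posterior is
\[
\Pi(B\mid X^{(k)})=\frac{\int_B\prod_{i\le k}p_\lambda(X_i)\,\Pi(\mathrm d\lambda)}{\int_\Theta\prod_{i\le k}p_\lambda(X_i)\,\Pi(\mathrm d\lambda)}.
\]
Under Assumption~\ref{a:tree} below, the denominator is positive and finite for every data set. Indeed $0<\lambda\le\sum_v\lambda_v$, and this sum has an exponential moment by Lemma~\ref{l:moment}. The likelihood ratio $R_k(\lambda)=\prod_{i\le k}(p_\lambda/p_{\lambda_0})(X_i)$ satisfies
\begin{equation}\label{eq:change}
\E_0^{(k)}[R_k(\lambda)\psi]\le\E_\lambda^{(k)}[\psi]\qquad\text{for every statistic }\psi\ge0.
\end{equation}
The Hellinger distance and the Kullback--Leibler divergence are
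\[
d_H(\lambda,\lambda_0)=\|\sqrt\lambda-\sqrt{\lambda_0}\|_{L^2(\mu)},\qquad
K(\lambda_0,\lambda)=\int\Big\{\lambda_0\log\frac{\lambda_0}{\lambda}-\lambda_0+\lambda\Big\}\dd\mu .
\]
Note that $d_H^2(\lambda,\lambda_0)\le\|\lambda-\lambda_0\|_1$.

\begin{definition}
Put $A_\epsilon=\{\lambda:d_H(\lambda,\lambda_0)>\epsilon\}$. The posterior is strongly consistent at $\lambda_0$ if $\Pi(A_\epsilon\mid X^{(k)})\to0$ almost surely for every $\epsilon>0$.
\end{definition}

\subsection{Sufficient Conditions}

As in Ma (2026), the positive result uses the scheme of Schwartz (1965); see Ghosal and van der Vaart (2017, Chapter~6). We verify the following conditions for each $\epsilon>0$, with constants $c_1,c_2>0$ and for all large $k$.
\begin{itemize}
\item[\textbf{C1}.] Prior mass condition. $\Pi\{\lambda:K(\lambda_0,\lambda)<\epsilon\}>0$.
\item[\textbf{C2}.] Sieve condition. There are measurable parameter sets $\Xi_k$ with $\pi(\Xi_k^c)\le e^{-c_1k}$.
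\item[\textbf{C3}.] Test condition. There are tests $\psi_k\in\{0,1\}$ with $\E_0^{(k)}\psi_k\le e^{-c_2k}$, such that $\E_{\lambda_\theta}^{(k)}(1-\psi_k)\le e^{-c_2k}$ whenever $\theta\in\Xi_k$ and $\|\lambda_\theta-\lambda_0\|_1>\epsilon$.
\end{itemize}

\subsection{Main Theoretical Results}

\begin{assumption}\label{a:truth}
The true intensity $\lambda_0\in\Theta$ satisfies $\int\lambda_0\log^+\lambda_0\dd\mu<\infty$.
\end{assumption}

\begin{assumption}\label{a:tree}
We have $0<\rho_h<1$ for all $h$, and $\rho_h=O(h^{-\beta})$ for some $\beta>0$.
\end{assumption}

\begin{theorem}\label{t:cons}
Let Assumptions~\ref{a:truth} and~\ref{a:tree} hold, and let $\mu$, $F_U$ and the prior on $\gamma$ be arbitrary. For every $\epsilon>0$ there is $c>0$ such that, almost surely,
\[
\Pi(\|\lambda-\lambda_0\|_1>\epsilon\mid X^{(k)})\le e^{-ck}\qquad\text{for all large }k.
\]
In particular, the posterior is strongly consistent at $\lambda_0$.
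\end{theorem}

\begin{remark}
Theorem~\ref{t:cons} contains Theorem~1 of Ma (2026). It applies even if the slopes are fixed constants, so the gates need not be able to approximate hard splits.
\end{remark}

The next results concern the standard specification of the model, which satisfies Assumption~\ref{a:tree}.

\begin{assumption}\label{a:std}
The measure $\mu$ is Lebesgue measure, $F_U=\mathrm{Unif}(0,1)$, and $\gamma_j\overset{iid}{\sim}\mathrm{Ga}(a_0,b_0)$. Either $\rho_h=\alpha_0(1+h)^{-\beta_0}$ or $\rho_h=\alpha_0^{h+1}$, where $\alpha_0\in(0,1)$ and $\beta_0>0$.
\end{assumption}

\begin{theorem}\label{t:incons}
Let $d\ge2$ and let Assumption~\ref{a:std} hold. Say that the posterior \emph{escapes} from $\lambda_0$ if there are $\epsilon>0$ and a deterministic sequence $k_i\to\infty$ with
\[
\Pi(A_\epsilon\mid X^{(k_i)})\longrightarrow1\qquad\text{almost surely.}
\]
\begin{enumerate}
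\item[(i)] Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing with $\liminf_{t\to\infty}\Phi(t)/\log t=0$. Then the posterior escapes from some $\lambda_0\in\Theta$ with $\lambda_0\ge1$ and $\int\lambda_0\Phi(\lambda_0)\dd\x<\infty$.
\item[(ii)] The intensities from which the posterior escapes contain a dense $G_\delta$ subset of $\Theta$.
\end{enumerate}
\end{theorem}

Theorems~\ref{t:cons} and~\ref{t:incons}(i) together identify the threshold.

\begin{corollary}\label{c:iff}
Let $d\ge2$, let Assumption~\ref{a:std} hold, and let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing. The posterior is strongly consistent at every $\lambda_0\in\Theta$ with $\int\lambda_0\Phi(\lambda_0)\dd\x<\infty$ if and only if $\liminf_{t\to\infty}\Phi(t)/\log t>0$.
\end{corollary}

\begin{remark}
The intensities in Theorem~\ref{t:incons}(i) contain many thin parallel slabs with little mass but substantial entropy. The likelihood forces the tree to isolate the slabs, and this slices the background into many pieces. The prior then makes it too expensive to learn the background separately on each piece. The error thus occurs in the smooth part of the intensity.
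\end{remark}

Let $\ee_j$ denote the $j$th coordinate vector.

\begin{theorem}\label{t:rate}
Let $d\ge1$ and let Assumption~\ref{a:std} hold. Suppose that $\lambda_0\in L^p$ for some $p>1$, and that for some $C<\infty$ and $s_1,\dots,s_d\in(0,1]$,
\begin{equation}\label{eq:smooth}
\int_{D\cap(D-t\ee_j)}\Big\{\sqrt{\lambda_0(\x+t\ee_j)}-\sqrt{\lambda_0(\x)}\Big\}^2\dd\x\le Ct^{2s_j}\qquad(t>0,\ j\le d).
\end{equation}
Define $s$ by $1/s=\sum_j1/s_j$. Then
\[
\E_0^{(k)}\Pi\big\{d_H(\lambda,\lambda_0)>k^{-s/(2s+1)}(\log k)^2\mid X^{(k)}\big\}\longrightarrow0.
\]
\end{theorem}

\begin{remark}
The prior does not depend on the $s_j$. If all $s_j=\alpha$, the exponent is $\alpha/(2\alpha+d)$, the classical minimax exponent for $\alpha$-smooth intensities (Kutoyants, 1998). Jumps across the faces of finitely many boxes are compatible with $s_j=1/2$. The power of the logarithm has not been optimized.
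\end{remark}

The three theorems are proved in Sections~\ref{s:cons}, \ref{s:incons} and~\ref{s:rate}.

\section{Concluding Remarks}

The S-PPT posterior needs no modification of its splitting probabilities and no regularity of the truth beyond finite entropy. For the standard specification in two or more dimensions, no weaker integrability condition suffices. Corollary~\ref{c:iff} is a statement about classes, and it does not assert failure at each individual intensity of infinite entropy.

Several questions remain. The counterexample uses two coordinates and cuts that can fall close to the end of an interval. We do not know whether, under Lebesgue measure, consistency holds at every integrable intensity when $d=1$ or when all cuts are midpoints. Cut distributions that depend on the observed points are also outside the present analysis.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
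Barron, A., Schervish, M. J., and Wasserman, L. (1999). The consistency of posterior distributions in nonparametric problems. \emph{Ann. Statist.}, 27:536--561.

Belitser, E., Serra, P., and van Zanten, H. (2015). Rate-optimal Bayesian intensity smoothing for inhomogeneous Poisson processes. \emph{J. Statist. Plann. Inference}, 166:24--35.

Chipman, H. A., George, E. I., and McCulloch, R. E. (1998). Bayesian CART model search. \emph{J. Amer. Statist. Assoc.}, 93:935--948.

Diaconis, P. and Freedman, D. (1986). On the consistency of Bayes estimates. \emph{Ann. Statist.}, 14:1--26.

Donnet, S., Rivoirard, V., Rousseau, J., and Scricciolo, C. (2017). Posterior concentration rates for counting processes with Aalen multiplicative intensities. \emph{Bayesian Anal.}, 12:53--87.

Freedman, D. A. (1965). On the asymptotic behavior of Bayes estimates in the discrete case II. \emph{Ann. Math. Statist.}, 36:454--456.

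Ghosal, S. and van der Vaart, A. (2017). \emph{Fundamentals of Nonparametric Bayesian Inference}. Cambridge University Press.

Jeong, S. and Ro\v{c}kov\'a, V. (2023). The art of BART: Minimax optimality over nonhomogeneous smoothness in high dimension. \emph{J. Mach. Learn. Res.}, 24.

Ji, L. and Peng, X. (2026). Posterior concentration for Poisson BCART models. arXiv:2612.14787.

Kirichenko, A. and van Zanten, H. (2015). Optimality of Poisson processes intensity learning with Gaussian processes. \emph{J. Mach. Learn. Res.}, 16:2909--2919.

Kutoyants, Y. A. (1998). \emph{Statistical Inference for Spatial Poisson Processes}. Springer.

Linero, A. R. and Yang, Y. (2018). Bayesian regression tree ensembles that adapt to smoothness and sparsity. \emph{J. R. Stat. Soc. B}, 80:1087--1110.

Ma, P. (2026). Bayesian soft-tree Poisson process model for covariate-dependent point patterns. arXiv:2610.11343.

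Ro\v{c}kov\'a, V. and Saha, E. (2019). On theory for BART. \emph{Proceedings of AISTATS}. arXiv:1810.00787.

Ro\v{c}kov\'a, V. and van der Pas, S. (2020). Posterior concentration for Bayesian regression trees and forests. \emph{Ann. Statist.}, 48:2108--2131.

Schwartz, L. (1965). On Bayes procedures. \emph{Z. Wahrsch. Verw. Gebiete}, 4:10--26.

van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.

Walker, S. (2004). New approaches to Bayesian consistency. \emph{Ann. Statist.}, 32:2028--2043.
\par\endgroup

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proof of Posterior Consistency}\label{s:cons}

\subsection{Verification of Condition C1}

\begin{lemma}[Kullback--Leibler support]\label{l:kl}
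Under Assumptions~\ref{a:truth} and~\ref{a:tree}, Condition C1 holds.
\end{lemma}

\begin{proof}
\emph{Step 1. Reduce to a continuous function.} Let $f_n=(\lambda_0\vee n^{-1})\wedge n$. The integrand of $K(\lambda_0,f_n)$ tends to zero pointwise and lies between $0$ and $1+\lambda_0\log^+\lambda_0$. Thus $K(\lambda_0,f_n)<\epsilon$ for some $n$. The function $f_n$ is a $\mu$-almost everywhere limit of continuous functions with values in $[1/n,n]$. By dominated convergence, one of them, $f$, has $K(\lambda_0,f)<\epsilon$. Since $f\ge1/n$, there is $\eta>0$ such that $\sup_D|\lambda-f|<2\eta$ implies $K(\lambda_0,\lambda)<\epsilon$.

\medskip\noindent
\emph{Step 2. Recover the input from its random path.} Choose a compact set in $(0,\infty)^d$ that has positive prior probability for $\gamma$. There is $c>0$ such that, for $\gamma$ in this set, every gate satisfies $g_u'\ge\gamma_{j_u}e^{-\gamma_{j_u}}/4\ge c$ on $[0,1]$. Take the complete tree of depth $dm$ that cycles through the axes, with arbitrary cuts. For a leaf $v$ put
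\[
\Psi_{vj}(t)=\sum_{u\prec v,\ j_u=j}\{\delta_{uv}-g_u(t)\},
\]
and let $y_{vj}$ minimize $|\Psi_{vj}|$ over $[0,1]$. Since $\Psi_{vj}'\le-mc$, every $\x\in D$ satisfies
\[
mc\,|y_{vj}-x_j|\le|\Psi_{vj}(y_{vj})-\Psi_{vj}(x_j)|\le2|\Psi_{vj}(x_j)|.
\]
Descend from the root, turning right at $u$ with probability $g_u(x_{j_u})$. The walk ends at $v$ with probability $\phi_v(\x)$. Along it, $\Psi_{vj}(x_j)$ is a sum of $m$ martingale differences with variances at most $1/4$. Therefore
\[
\sum_{v\in\cL}\phi_v(\x)\,|y_{vj}-x_j|^2\le\frac1{mc^2}.
\]
Write $\y_v=(y_{v1},\dots,y_{vd})$. By Chebyshev's inequality and uniform continuity, there is $m$ such that $\sup_D|\sum_vf(\y_v)\phi_v-f|<\eta$. The same $m$ works for all cuts and all $\gamma$ in the compact set.

\medskip\noindent
\emph{Step 3. Verify positive prior probability.} With positive probability, the tree has this topology and these axes and $\gamma$ lies in the compact set. Given any such tree and $\gamma$, there is positive probability that $|\lambda_v-f(\y_v)|<\eta$ for all $v$. In that case $\sup_D|\lambda-f|<2\eta$.
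\end{proof}

\subsection{Sieve Construction}

Define the complexity of a parameter and the associated classes by
\[
\cC(\theta)=|\cL|+\sum_{u\in\cI}\log(1+h_u)+\sum_{v\in\cL}\lambda_v,\qquad
\cF_t=\{\lambda_\theta:\cC(\theta)\le t\}.
\]
The sieve is $\Xi_k=\{\cC\le\delta k\}$, where $\delta>0$ is chosen in Lemma~\ref{l:tests}. It restricts neither the cuts nor the slopes.

\subsection{Verification of Condition C2}

\begin{lemma}[Exponential moment]\label{l:moment}
Under Assumption~\ref{a:tree}, the tree is almost surely finite and $\E_\pi e^{a\cC}<\infty$ for some $a>0$. Consequently C2 holds for every $\delta>0$.
\end{lemma}

\begin{proof}
The expected number of nodes at depth $h$ is $\prod_{i<h}2\rho_i\to0$, so the tree is finite. For any nonnegative sequence $z_h\to0$ we have
\begin{equation}\label{eq:sum}
\sum_{\text{finite topologies}}\ \prod_{u\in\cI}z_{h_u}<\infty.
\end{equation}
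Indeed, only boundedly many nodes have $z_{h_u}>1/8$, so each product is $O(8^{-|\cI|})$, while at most $4^n$ topologies have $n$ internal nodes.

Take $0<a<\min(\beta,\kappa/\xi)$ and put $q=\E_\pi e^{a(1+\lambda_v)}<\infty$. Since $|\cL|=|\cI|+1$, the expectation $\E_\pi e^{a\cC}$ is at most $q$ times the sum \eqref{eq:sum} with $z_h=q\rho_h(1+h)^a$. Markov's inequality gives C2.
\end{proof}

\subsection{Verification of Condition C3}

Write $N(\eta,\cF,\|\cdot\|_1)$ for the least number of balls of radius $\eta$, centered in $\Theta$, that cover $\cF$. Covering all gates at a common accuracy, as in Ma (2026), costs a logarithm of the sieve size at each node. The next lemma removes this factor by adapting the accuracy to the node.

\begin{lemma}[Entropy bound]\label{l:entropy}
There is a constant $C$, depending only on $d$ and $V$, such that
\[
\log N(\eta,\cF_t,\|\cdot\|_1)\le Ct\log(e/\eta)\qquad(t\ge1,\ 0<\eta\le1).
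\]
\end{lemma}

\begin{proof}
It suffices to construct a cover of radius $(1+V)\eta$.

\medskip\noindent
\emph{Step 1. Fix the topology, axes and leaf values.} There are at most $(4d)^t$ topologies with axes that have at most $t$ leaves. Round each leaf value down to a multiple of $\eta$. This changes $\lambda$ by at most $V\eta$ in $L^1(\mu)$ and does not increase $\cC$. For a given topology, the number of rounded vectors with sum at most $t$ is bounded by
\[
\sum_{(i_v)\in\{0,1,\dots\}^{\cL}}e^{t-\eta\sum_vi_v}=e^t(1-e^{-\eta})^{-|\cL|}\le(2e/\eta)^t.
\]
Fix a topology, axes and rounded values with $\cC\le t$.

\medskip\noindent
\emph{Step 2. Control the subtree maxima.} For $u\in\cI$ let $M_u=1+\max\{\lambda_v:v\in\cL,\ u\prec v\}$, and assign $u$ to one leaf attaining the maximum. The $n_v$ nodes assigned to $v$ are ancestors of $v$, so their depths are distinct. The product of $1+h_u$ over them is therefore at least $n_v!$. Since $(1+\lambda_v)^{n_v}\le n_v!\,e^{1+\lambda_v}$,
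\begin{equation}\label{eq:max}
\sum_{u\in\cI}\log M_u\le\sum_{v\in\cL}(\log n_v!+1+\lambda_v)\le\cC\le t.
\end{equation}

\medskip\noindent
\emph{Step 3. Replace the gates from the root down.} Let $\mathcal G$ be the class of logistic gates with arbitrary cut and slope. It consists of a fixed monotone transformation of affine functions, so its subgraph VC index is at most $4$. As in Ma (2026), Theorem~2.6.7 of van der Vaart and Wellner (1996) gives the following bound. For every measure $\nu$ on $[0,1]$ of finite mass $I$, the class $\mathcal G$ has an $r$-net in $L^1(\nu)$ consisting of at most $C_1(1+I/r)^3$ of its own elements, where $C_1\ge1$ is universal.

Visit the internal nodes in order of increasing depth. On reaching $u$, let $\phi_u'$ be its routing weight under the gates already replaced, and put $I_u'=\int\phi_u'\dd\mu$. Take a net of radius $\eta/(tM_u)$ for the $j_u$th marginal of $\phi_u'\mu$, and replace $g_u$ by a nearest element $g_u'$. The net depends only on the earlier choices.

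This replacement changes the intensity by $\phi_u'(g_u'-g_u)(f_{\rm r}-f_{\rm l})$, where the intensities $f_{\rm r},f_{\rm l}$ of the two subtrees take values in $[0,M_u]$. The change is at most $\eta/t$ in $L^1(\mu)$. All the replacements together therefore cost at most $\eta$.

\medskip\noindent
\emph{Step 4. Count the outcomes.} The number $m_u$ of options at $u$ satisfies
\[
m_u\le C_1\Big(1+\frac{tM_uI_u'}{\eta}\Big)^3
\le C_1\Big\{\frac{M_u(1+h_u)^2}{\eta}\Big\}^3\exp\Big\{\frac{3tI_u'}{(1+h_u)^2}\Big\}.
\]
The weights $\phi_u'$ at any one depth sum to at most one, so $\sum_uI_u'(1+h_u)^{-2}\le2V$. With \eqref{eq:max} this gives, along every sequence of choices,
\[
\sum_{u\in\cI}\log m_u\le t\{\log C_1+3\log(1/\eta)+9+6V\}=:\log P.
\]
If the choices are made uniformly at random, each complete sequence has probability at least $1/P$. Hence there are at most $P$ sequences. Multiplying by the counts in Step~1 finishes the proof.
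\end{proof}

The tests below compare counts on the sets where two intensities are ordered. This construction is standard; see Donnet et al.\ (2017) and Ji and Peng (2026).

\begin{lemma}[Verification of C3]\label{l:tests}
For every $\lambda_0\in\Theta$ and $\epsilon>0$, Condition C3 holds if $\delta$ is small enough.
\end{lemma}

\begin{proof}
Let $f_1,\dots,f_N$ be the centers of a minimal $\epsilon/4$-cover of $\cF_{\delta k}$. Let $\mathcal A$ consist of the sets $E_i=\{f_i>\lambda_0\}$ and their complements. Set $\psi_k=1$ if $|N_k(E)/k-\int_E\lambda_0\dd\mu|>\epsilon/8$ for some $E\in\mathcal A$, and $\psi_k=0$ otherwise.

If $\|\lambda-\lambda_0\|_1>\epsilon$ and $\|\lambda-f_i\|_1\le\epsilon/4$, then
\[
\int_{E_i}(\lambda-\lambda_0)\dd\mu-\int_{E_i^c}(\lambda-\lambda_0)\dd\mu\ge\|f_i-\lambda_0\|_1-\epsilon/4\ge\epsilon/2.
\]
So $|\int_E(\lambda-\lambda_0)\dd\mu|\ge\epsilon/4$ for some $E\in\mathcal A$. A Poisson variable $Y$ satisfies
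\[
\Pr\{\pm(Y-\E Y)\ge y\}\le\exp[-y^2/\{2(\E Y+y)\}],
\]
and it is stochastically increasing in its mean. With $c=\epsilon^2/\{128(\|\lambda_0\|_1+\epsilon)\}$, it follows that $\E_\lambda^{(k)}(1-\psi_k)\le e^{-ck}$ and $\E_0^{(k)}\psi_k\le4Ne^{-ck}$. By Lemma~\ref{l:entropy}, we can choose $\delta$ so that $N\le e^{ck/2}$ for all large $k$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:cons}}

\begin{proof}
Let $B=\{\|\lambda-\lambda_0\|_1>\epsilon\}$ and $c=\min(c_1,c_2)/4$. By \eqref{eq:change}, C2 and C3,
\[
\E_0^{(k)}\Big[(1-\psi_k)\int_BR_k\dd\Pi\Big]\le2e^{-4ck}.
\]
Markov's inequality and the Borel--Cantelli lemma show that, almost surely for all large $k$, we have $\psi_k=0$ and $\int_BR_k\dd\Pi\le e^{-2ck}$.

By C1, the set $U=\{K(\lambda_0,\lambda)<c/2\}$ has positive prior probability. Jensen's inequality gives
\[
\log\int R_k\dd\Pi\ge\log\Pi(U)+\sum_{i\le k}\int\log\frac{p_\lambda}{p_{\lambda_0}}(X_i)\,\Pi(\mathrm d\lambda\mid U).
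\]
The summands are independent and identically distributed with mean at least $-c/2$. By the strong law, $\int R_k\dd\Pi\ge e^{-ck}$ almost surely for all large $k$. Taking the ratio proves the exponential bound. Strong consistency follows from $d_H^2\le\|\cdot\|_1$.
\end{proof}

\section{Proof of Posterior Inconsistency}\label{s:incons}

Throughout this section $d\ge2$ and Assumption~\ref{a:std} holds. We write $|E|$ for the Lebesgue measure of a set $E$.

\subsection{Slab Construction}

Put $b=1/(2d+1)$, $m=10^4d^2$ and $\tau=b/(2m)$. Consider the disjoint cubes $Q_j=[(2j-1)b,2jb]^d$, $j=1,\dots,d$. The functional
\[
\omega(\lambda)=\inf_{E\subset Q_1,\ |E|\ge b^d/4}\ \int_E\Big|\log\frac{1+\lambda(\x+\tau\ee_2)}{1+\lambda(\x)}\Big|\dd\x
\]
measures dependence on the second coordinate. Since $z\mapsto\log(1+z^2)$ is $1$-Lipschitz,
\begin{equation}\label{eq:lip}
|\omega(\lambda)-\omega(\lambda')|\le2d_H(\lambda,\lambda').
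\end{equation}
The main step is to show that a small perturbation of any bounded intensity drives $\omega$ towards zero under the posterior.

\begin{proposition}\label{p:one}
Let $f\in\Theta$ be bounded. For large $H$ there are sets $S_H\subset D$ with $|S_H|=O\{1/(H\log H)\}$ and integers $k=k_H\to\infty$ such that $f_H=f\vee H\mathbf 1_{S_H}$ satisfies
\[
\E_{f_H}^{(k)}\Pi\{\omega(\lambda)>2/H\mid X^{(k)}\}\longrightarrow0\qquad(H\to\infty).
\]
\end{proposition}

Fix $M\ge2$ with $f\le M$, and put $M_1=3+2M\log M$ and $M_2=1300\,dM_1b^{-d}$. Until the end of Section~\ref{s:geom}, $H$ is sufficiently large, limits are taken as $H\to\infty$, and implied constants depend only on $d$, $M$ and the prior.

Under either splitting rule, $\ell_h=\log(1/\rho_h)$ increases to infinity, has bounded increments, and satisfies $\ell_{2h}\le2\ell_h$. Let $r$ be the first depth with $\ell_r\ge H^2$, so that $\ell_r\le2H^2$. Set
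\[
L=2^r,\qquad W=L\ell_r,\qquad k=\lfloor W/M_1\rfloor,\qquad \Delta=\frac bL,\qquad w=\frac{M_2}{H\log H}.
\]
Divide the $j$th side of $Q_j$ into $L$ intervals of length $\Delta$, and each of its other sides into $m$ equal intervals. This gives $n=Lm^{d-1}$ \emph{cells} in each cube. The \emph{core} of a cell of $Q_j$ is the part where $x_j$ is within $w\Delta/2$ of the midpoint of its interval. A core has volume $wb^d/n$.

Let $S_H$ be the union of all $dn$ cores, so that $|S_H|=db^dw\le w$. Proposition~\ref{p:one} follows by combining Lemmas~\ref{l:post} and~\ref{l:geom} below.

\subsection{Prior Mass}

\begin{lemma}\label{l:mass}
With prior probability at least $e^{-(10d+o(1))W}$, we have $\lambda\ge f_H/M$ on $D$ and $\int\lambda\le3$.
\end{lemma}

\begin{proof}
\emph{Step 1. Describe a set of parameters.} Grow the tree in three stages.
\begin{enumerate}
\item[(i)] Make $d-1$ successive cuts on coordinate $1$, one in the middle third of each gap between consecutive cubes. The cubes now lie in separate nodes. Below the node containing $Q_j$, use only coordinate $j$.
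\item[(ii)] The $j$th side of $Q_j$ has $L+1$ division points. Cut within $\Delta/8$ of the two outermost ones. Then cut within $\Delta/8$ of the others, in the order of repeated bisection.
\item[(iii)] In each of the $L$ nodes produced by bisection, cut once on each side of the midpoint of the corresponding interval, at a distance between $w\Delta$ and $2w\Delta$. Call the leaf between these two cuts \emph{thin}.
\end{enumerate}
Require $\lambda_v\in[H,H+1]$ on the $dL$ thin leaves and $\lambda_v\in[1,2]$ on the others. Require also $\gamma_j\ge\Gamma:=4/(w\Delta)$ for all $j$.

\medskip\noindent
\emph{Step 2. Bound its probability.} There are at most $5dL$ internal nodes, all of depth at most $r+d+3\le2r$. Their splitting probabilities have product at least $e^{-10dW}$. The axes and stopping decisions contribute $e^{-O(L)}$, as do the cuts in (i) and the outermost cuts in (ii).

At level $i\in\{0,\dots,r-1\}$ of a bisection there are $2^i$ nodes, each with side at most $2^{1-i}b$. Each of their cuts falls in its window with probability at least $2^{i-r}/8$. The product of these bounds is $e^{-O(L)}$, because $\sum_{i<r}2^i(r-i+3)=O(L)$. Each cut in (iii) has probability at least $w/2$, which contributes $e^{-O(L\log H)}$ in total.

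The leaf values contribute $e^{-O(LH)}$, and the slopes contribute $e^{-O(\Gamma)}=e^{-O(LH\log H)}$. Since $W\ge LH^2$, all factors other than the splitting probabilities are $e^{-o(W)}$.

\medskip\noindent
\emph{Step 3. Check the intensity.} Clearly $\lambda\ge1\ge f/M$. Let $\x$ belong to a core, and let $v$ be the thin leaf containing it. The two ancestral cuts from (iii) are at distance at least $w\Delta/2$ from $\x$. The $i$th nearest cut from (ii) on either side is at distance at least $i\Delta/4$. The cuts from (i) are at distance at least $b/3$. By \eqref{eq:in},
\[
\phi_v(\x)\ge1-2e^{-2}-2\sum_{i\ge1}e^{-i/w}-de^{-\Gamma b/3}\ge\tfrac12 .
\]
Hence $\lambda\ge H/2\ge H/M$ on $S_H$. By \eqref{eq:out}, a thin leaf has $\int\phi_v\le4w\Delta+2/\Gamma\le5w\Delta$. Therefore $\int\lambda\le2+5dbw(H+1)\le3$.
\end{proof}

\subsection{Properties of Posterior Draws}

Call a core \emph{dim} if the average of $\lambda$ over it is less than $\sqrt H$. Let $a$ be the constant in Lemma~\ref{l:moment}.

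\begin{lemma}\label{l:post}
Under $\PP_{f_H}^{(k)}$, the expected posterior probability that all of the following hold tends to one:
\begin{enumerate}
\item[(a)] $|\cL|\le26dL$;
\item[(b)] $\sum_v\lambda_v\le12dW/a$;
\item[(c)] $\int\lambda\le\log H$;
\item[(d)] at most $n/10$ cores are dim.
\end{enumerate}
\end{lemma}

\begin{proof}
The counts in the cores are independent Poisson variables with mean
\[
\nu=\frac{kHwb^d}{n}=\frac{kM_2b^d}{n\log H}\asymp\frac{H^2}{\log H}.
\]
Let $\Omega$ be the event that $N_k(D)\le2Mk$ and at most $n/20$ cores contain fewer than $\nu/2$ points. Since $\int f_H\le M+o(1)$ and $\nu\to\infty$, the inequalities of Chebyshev and Markov give $\PP_{f_H}^{(k)}(\Omega)\to1$.

Take $f_H$ as the truth in $R_k$. On $\Omega$, every intensity in Lemma~\ref{l:mass} has $R_k(\lambda)\ge e^{-3k}M^{-2Mk}\ge e^{-W}$. Thus $\int R_k\dd\Pi\ge e^{-11dW}$ on $\Omega$. By \eqref{eq:change}, every measurable parameter set $\mathcal B$ satisfies
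\[
\E_{f_H}^{(k)}[\mathbf 1_\Omega\,\pi(\mathcal B\mid X^{(k)})]\le e^{11dW}\int_{\mathcal B}\PP_{\lambda_\theta}^{(k)}(\Omega)\,\pi(\mathrm d\theta).
\]
We show that the last integral is $O(e^{-12dW})$ when $\mathcal B$ is the set where one of (a)--(d) fails.

If (a) fails, at least $25dL$ internal nodes have depth at least $r$, because fewer than $L$ nodes have smaller depth. Then $\prod_u\rho_{h_u}\le e^{-25dW/2}\prod_u\rho_{h_u}^{1/2}$, and \eqref{eq:sum} gives the required bound on the prior probability. For (b), use Lemma~\ref{l:moment} and Markov's inequality. If (c) fails, then
\[
\PP_\lambda^{(k)}(\Omega)\le e^{2Mk}\,\E_\lambda^{(k)}e^{-N_k(D)}\le e^{2Mk-(k\log H)/2}\le e^{-12dW}.
\]

Suppose that (d) fails. On $\Omega$, at least $n/20$ dim cores contain at least $\nu/2$ points each. Under $\PP_\lambda^{(k)}$ the count in a dim core has mean at most $\nu/\sqrt H$. It reaches $\nu/2$ with probability at most $(2e/\sqrt H)^{\nu/2}\le H^{-\nu/5}$. Independence and a union bound over sets of cores give
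\[
\PP_\lambda^{(k)}(\Omega)\le2^{dn}H^{-\nu n/100}=2^{dn}e^{-13dM_1k}\le e^{-12dW},
\]
since $n=O(L)=o(W)$.
\end{proof}

\subsection{Geometry of Soft Trees with Few Leaves}\label{s:geom}

\begin{lemma}\label{l:geom}
For all large $H$, every parameter satisfying (a)--(d) has $\omega(\lambda)\le2/H$.
\end{lemma}

\begin{proof}
\emph{Step 1. All slopes are large.} We claim that
\begin{equation}\label{eq:slope}
\gamma_j\Delta\ge H^{1/3}\qquad(j=1,\dots,d).
\end{equation}
Fix $j$ and let $P(t)=\prod_{u\in\cI:\,j_u=j}\{1+e^{\gamma_j(t-c_u)}\}$. For each leaf, $P\phi_{vj}$ is a product of factors of the forms $e^{\gamma_j(t-c_u)}$ and $1+e^{\gamma_j(t-c_u)}$. It is therefore log-convex.

Let $\bar\lambda(t)$ be the average of $\lambda$ over the section $\{\x\in Q_j:x_j=t\}$. This is a positive combination of the $\phi_{vj}$, and sums of log-convex functions are log-convex. So $P\bar\lambda$ is log-convex. With $q=(\log P)''\ge0$ we obtain
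\[
(\log\bar\lambda)''\ge-q,\qquad\int_{\mathbb R}q=\gamma_j\,\#\{u\in\cI:j_u=j\}\le26dL\gamma_j .
\]

Consider the $L$ intervals $J$ on the $j$th side of $Q_j$. By (d), at least $9L/10$ of them carry a core that is not dim. At most $L/4$ have $\int_Jq>104d\gamma_j$. By (c), at most $L/4$ have $\int_J\bar\lambda>4b^{-d}\Delta\log H$. Choose an interval $J$ of the first kind that is of neither exceptional kind.

There is $t_0$ within $w\Delta/2$ of the midpoint of $J$ with $\bar\lambda(t_0)\ge\sqrt H/m^{d-1}$. Move from $t_0$ in a direction in which the derivative of $\log\bar\lambda$ is initially nonnegative. Inside $J$, this directional derivative stays at least $-104d\gamma_j$. So $\bar\lambda\ge\bar\lambda(t_0)/e$ on a subinterval of $J$ of length $\min\{\Delta/4,(104d\gamma_j)^{-1}\}$. Comparison with the bound on $\int_J\bar\lambda$ gives
\[
\min\{1/4,\ (104d\gamma_j\Delta)^{-1}\}=O(H^{-1/2}\log H),
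\]
which proves \eqref{eq:slope}.

\medskip\noindent
\emph{Step 2. Distant cuts have little effect on most cells.} Let $\sigma_j$ be the measure on $[0,1]$ obtained by placing mass $1$ at $c_u$ for each $u\in\cI$ with $j_u=j$, and mass $\lambda_v$ at both endpoints of $D_{vj}$ for each $v\in\cL$. By (a) and (b), its total mass is $O(LH^2)$. For an interval $J$, let $J^+$ be the open interval with the same center and three times the length. Put
\[
\chi_j(J)=\int_{[0,1]\setminus J^+}e^{-\gamma_j\dist(t,J)}\,\sigma_j(\mathrm dt).
\]
From now on, $B=J_1\times\dots\times J_d$ is a cell of $Q_1$. For $j\ge2$ the interval $J_j$ has length $L\Delta/m$, so \eqref{eq:slope} gives
\[
\chi_j(J_j)=O(LH^2e^{-H^{1/3}L/m})=o(1/H).
\]
The sum of $\chi_1(J_1)$ over the $L$ choices of $J_1$ is at most $2\sigma_1([0,1])\sum_{i\ge1}e^{-iH^{1/3}}=o(L/H)$. Hence all but $n/10$ cells of $Q_1$ satisfy
\begin{equation}\label{eq:leak}
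\sum_{j=1}^d\chi_j(J_j)\le1/H.
\end{equation}

Fix such a cell, and call a leaf \emph{near} if $D_v$ meets $\prod_jJ_j^+$. Any other leaf has a side $D_{vj}$ disjoint from $J_j^+$. By \eqref{eq:out} and \eqref{eq:leak}, these other leaves together contribute at most $1/H$ to $\lambda$ on $B$.

Say that a set of coordinates $\mathcal J$ is \emph{free} on $B$ if $D_{vj}\supset J_j^+$ for all near leaves $v$ and all $j\in\mathcal J$. In that case the ancestral cuts of a near leaf on a coordinate $j\in\mathcal J$ lie outside $J_j^+$. By \eqref{eq:in} and \eqref{eq:leak}, the product $\prod_{j\in\mathcal J}\phi_{vj}$ then takes values in $[1-1/H,1]$ on $B$. It follows that
\begin{equation}\label{eq:flat}
1+\lambda(\x)\le(1+2/H)\{1+\lambda(\x')\}
\end{equation}
whenever $\x,\x'\in B$ differ only in coordinates from a free set.

\medskip\noindent
\emph{Step 3. Most cells have a free set.} Call $B$ \emph{crossed} if, for some leaf $v$ and some $j\ge2$, the side $D_{v1}$ has an endpoint in $J_1^+$ and the side $D_{vj}$ has an endpoint in $J_j^+$. A point lies in at most three of the enlarged intervals on a given axis. So one leaf crosses at most $36(d-1)m^{d-2}$ cells. By (a), at most $936d^2n/m\le n/10$ cells are crossed.

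Suppose that $B$ is not crossed and that $\{1\}$ is not free. Then some near leaf $v_0$ has an endpoint of $D_{v_01}$ in $J_1^+$. Its other sides meet the intervals $J_j^+$ and have no endpoint in them, so $D_{v_0j}\supset J_j^+$ for $j\ge2$. If another near leaf $v$ had $D_{v1}\supset J_1^+$, then $D_v\cap D_{v_0}$ would contain
\[
(D_{v_01}\cap J_1^+)\times\prod_{j\ge2}(D_{vj}\cap J_j^+).
\]
This set has positive volume, which is impossible for distinct leaves. Thus every near leaf has an endpoint of its first side in $J_1^+$, and the argument for $v_0$ applies to it. We conclude that on an uncrossed cell, either $\{1\}$ or $\{2,\dots,d\}$ is free.

\medskip\noindent
\emph{Step 4. Conclude.} At least $7n/10$ cells of $Q_1$ satisfy \eqref{eq:leak}, are uncrossed, and have a core that is not dim. If $\{1\}$ is free on such a cell, then \eqref{eq:flat} shows that $\lambda$ has average at least $\sqrt H/2$ over the whole cell. By (c), this happens for at most $2nb^{-d}H^{-1/2}\log H\le n/10$ cells.

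So at least $n/2$ cells satisfy \eqref{eq:leak} and have $\{2,\dots,d\}$ free. Let $E$ be the union of their lower halves in coordinate $2$. Then $|E|\ge b^d/4$, and each $\x\in E$ lies in one of these cells together with $\x+\tau\ee_2$. By \eqref{eq:flat}, the integrand defining $\omega$ is at most $2/H$ on $E$.
\end{proof}

\subsection{Proof of Theorem~\ref{t:incons}}

\begin{proof}
For $f\in\Theta$ put $G_{i,k}(f)=\E_f^{(k)}\Pi\{\omega(\lambda)>1/i\mid X^{(k)}\}$. Coupling two Poisson processes through their common part gives
\begin{equation}\label{eq:tv}
|G_{i,k}(f)-G_{i,k}(f')|\le k\|f-f'\|_1.
\end{equation}
The posterior escapes from $\lambda_0$ whenever
\begin{equation}\label{eq:crit}
\omega(\lambda_0)>0\quad\text{and}\quad\sum_iG_{i,k_i}(\lambda_0)<\infty\ \text{ for some }k_i\to\infty.
\end{equation}
Indeed, $\Pi\{\omega(\lambda)\le1/i\mid X^{(k_i)}\}\to1$ almost surely in that case. By \eqref{eq:lip}, the set $\{\omega\le1/i\}$ lies in $A_\epsilon$ for $\epsilon=\omega(\lambda_0)/4$ and all large $i$.

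\medskip\noindent
\emph{Part (i).} Let $f^{0}(\x)=1+x_2$, so that $\omega(f^0)>0$. Choose $\eta\in(0,1)$ with $2\sqrt\eta<\omega(f^0)$, and set $k_0=1$. Given the bounded function $f^{i-1}$, apply Proposition~\ref{p:one} with a height $H_i$ that is large and makes $\Phi(H_i)/\log H_i$ small. This yields $f^i=f^{i-1}\vee H_i\mathbf 1_{S_i}$ and $k_i>k_{i-1}$ with
\[
G_{i,k_i}(f^i)\le2^{-i},\qquad H_i|S_i|\le\frac{\eta2^{-i}}{k_{i-1}},\qquad H_i|S_i|\,\Phi(H_i)\le2^{-i}.
\]
Let $\lambda_0=\sup_if^i\ge1$. Almost every point lies in finitely many $S_i$, so
\[
\int\lambda_0\Phi(\lambda_0)\dd\x\le2\Phi(2)+\sum_iH_i|S_i|\,\Phi(H_i)<\infty.
\]
Moreover $\|\lambda_0-f^i\|_1\le\eta2^{-i}/k_i$ for all $i\ge0$. The case $i=0$ and \eqref{eq:lip} give $\lambda_0\in\Theta$ and $\omega(\lambda_0)>0$. For $i\ge1$, \eqref{eq:tv} gives $G_{i,k_i}(\lambda_0)\le2^{1-i}$. Thus \eqref{eq:crit} holds.

\medskip\noindent
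\emph{Part (ii).} We use a category argument in the spirit of Freedman (1965). For $i\ge1$ let
\[
O_i=\{f\in\Theta:G_{i,k}(f)<2^{-i}\text{ for some }k\ge i\}.
\]
This set is open by \eqref{eq:tv}. It is dense by Proposition~\ref{p:one}, because bounded intensities are dense and $\|f_H-f\|_1\to0$.

The set $O_0=\{\omega>0\}$ is open by \eqref{eq:lip}. To see that it is dense, fix $f\in\Theta$. For all but countably many $t>0$, the set $\{\x\in Q_1:f(\x+\tau\ee_2)-f(\x)=-t\tau\}$ is null. For such $t$, the integrand defining $\omega(f+tx_2)$ is positive almost everywhere on $Q_1$. Its integrals over sets of measure at least $b^d/4$ are then bounded away from zero, so $f+tx_2\in O_0$.

Since $\Theta$ is complete, $\bigcap_{i\ge0}O_i$ is a dense $G_\delta$ set. Each of its elements satisfies \eqref{eq:crit}.
\end{proof}

\section{Proof of the Contraction Rate}\label{s:rate}

We use Theorem~8.9 of Ghosal and van der Vaart (2017) for independent observations from a density $p_0$. Let $\bar\epsilon_k\le\epsilon_k$ with $k\bar\epsilon_k^2\to\infty$, and suppose that the following hold for a constant $C'$.
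\begin{enumerate}
\item[(i)] The prior gives mass at least $e^{-C'k\bar\epsilon_k^2}$ to the densities $p$ for which $\log(p_0/p)$ has mean and variance at most $\bar\epsilon_k^2$ under $p_0$.
\item[(ii)] Outside a set of prior mass at most $e^{-(C'+4)k\bar\epsilon_k^2}$, the model is covered by at most $e^{k\epsilon_k^2}$ Hellinger balls of radius $\epsilon_k/2$.
\end{enumerate}
Then the posterior contracts at rate $\epsilon_k$ in Hellinger distance.

For Poisson processes, the mean and variance in (i) are $K(\lambda_0,\lambda)$ and $\int\lambda_0\log^2(\lambda_0/\lambda)$. The squared Hellinger distance between $p_\lambda$ and $p_{\lambda'}$ is $2\{1-e^{-d_H^2(\lambda,\lambda')/2}\}$, which is at most $\|\lambda-\lambda'\|_1$.

\begin{proof}[Proof of Theorem~\ref{t:rate}]
\emph{Step 1. Describe a set of parameters.} Let $\delta=k^{-s/(2s+1)}$, and choose powers of two $\Delta_j\in(\delta^{1/s_j}/2,\delta^{1/s_j}]$. The grid with these side lengths has $n=\prod_j\Delta_j^{-1}\asymp k\delta^2$ cells $B_v$, and $n\le k$ for large $k$. Put $m_v=n\int_{B_v}\lambda_0$, so that $\sum_vm_v=n\|\lambda_0\|_1$.

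Let $\mathcal U$ be the following event. The tree has the topology and axes of a complete bisection tree for this grid, and each cut on coordinate $j$ is within $\Delta_j/4$ of its grid position. In addition,
\[
\gamma_j\ge\frac{4\log k}{\Delta_j}\quad(j\le d),\qquad\lambda_v\in[m_v+1/k,\ m_v+2/k]\quad(v\in\cL).
\]
Each splitting decision, axis and cut has probability $k^{-O(1)}$. The value of leaf $v$ has probability at least $k^{-O(1)}e^{-\kappa m_v/\xi}$. The slopes have probability $e^{-O(n\log k)}$. Hence $\pi(\mathcal U)\ge e^{-O(n\log k)}$.

\medskip\noindent
\emph{Step 2. Bound the Hellinger error on $\mathcal U$.} Let $\tilde\lambda=\sum_vm_v\phi_v$, so that $d_H^2(\lambda,\tilde\lambda)\le2/k$. Let $B_v^+$ be the union of $B_v$ and the cells touching it. By \eqref{eq:out}, $\phi_v\le k^{-3}$ outside $B_v^+$. The map $z\mapsto(\sqrt y-\sqrt z)^2$ is convex, so two applications of Jensen's inequality give
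\[
d_H^2(\lambda_0,\tilde\lambda)\le n\sum_v\int_{B_v}\int_{B_v^+}\Big\{\sqrt{\lambda_0(\x)}-\sqrt{\lambda_0(\y)}\Big\}^2\dd\x\dd\y+2nk^{-3}\|\lambda_0\|_1 .
\]
The difference $\x-\y$ lies in $\prod_j[-2\Delta_j,2\Delta_j]$, which has volume $4^d/n$. Changing one coordinate at a time and using \eqref{eq:smooth}, we bound the first term by $4^dC\{\sum_j(2\Delta_j)^{s_j}\}^2$. Thus $d_H^2(\lambda_0,\lambda)=O(\delta^2)$ uniformly on $\mathcal U$.

\medskip\noindent
\emph{Step 3. Pass to Kullback--Leibler quantities.} For $y\ge0$ and $z>0$, both $y\log(y/z)-y+z$ and $y\log^2(y/z)$ are at most a universal constant times
\[
(\sqrt y-\sqrt z)^2\{1+\log^+(y/z)\}^2.
\]
Indeed, the two ratios are continuous functions of $y/z\ne1$ that remain bounded at $0$, $1$ and $\infty$.

On $\mathcal U$ we have $1/k\le\lambda\le k^2$ for large $k$. Fix $q\ge\max\{2,2/(p-1)\}$, and evaluate the last display at $y=\lambda_0(\x)$ and $z=\lambda(\x)$. Its integral over $\{\lambda_0\le k^q\}$ is $O(\delta^2\log^2k)$ by Step~2. On $\{\lambda_0>k^q\}$ it is at most $\lambda_0(1+2\log\lambda_0)^2=O(\lambda_0^p/k)$, whose integral is $O(\delta^2)$. So (i) holds with $\bar\epsilon_k$ a constant multiple of $\delta\log k$.

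\medskip\noindent
\emph{Step 4. Apply the entropy bound.} Let $t$ be a large constant multiple of $k\bar\epsilon_k^2$. By Lemma~\ref{l:moment}, the set $\{\cC>t\}$ has prior mass as small as (ii) requires. By Lemma~\ref{l:entropy} with $\eta=1/k$, the densities with $\lambda\in\cF_t$ are covered by $e^{O(t\log k)}$ Hellinger balls of radius $k^{-1/2}$. So (ii) holds with $\epsilon_k$ a constant multiple of $\delta(\log k)^{3/2}$.

Finally, $\epsilon_k=o(\delta\log^2k)$, and the Hellinger distance between process laws is an increasing function of $d_H$ that is equivalent to it near zero. The theorem follows.
\end{proof}

\end{document}
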